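\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Elin}{E^{\mathrm{lin}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\diag}{diag}

\title{The Exact Cost of a Mismatched Clock\\ in the Exponentially Weighted Signature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exponentially weighted signature (EWS) reproduces a head of a selective state-space model (SSM) at depth one, provided it runs on that head's clock. We determine how far truncation depth makes up for running on other clocks. We consider one layer of any width, whose path and linear readout are computed from the current input and whose clocks integrate functions of the gate. The error is the worst-case $L^2$ gain over all horizons and all step-function inputs, however finely sampled. For a dissipative, energy-normalised diagonal SSM, the optimal error of depth-$N$ layers that are linear in the values is exactly $q^N$, where $q$ is the pseudo-hyperbolic distance from the rates of the SSM to the span of the clock speeds. Non-linear dependence on the values gains at most a factor $\sqrt2$. For $H$ heads whose step sizes vary independently by a factor $\kappa$, no choice of $H-1$ clocks gives a smaller $q$ than the time clock, for which $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, whereas $H$ clocks are exact. For a two-dimensional gated delta rule with rates $1$ and $\kappa\geq3$, depth of order $\sqrt\kappa\log(1/\varepsilon)$ suffices for error $\varepsilon\leq\frac12$ with the time clock, and is necessary with any number of clocks.
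\end{abstract}

\section{Introduction}

A selective state-space model (SSM) decides from each input how much of its state to forget. In Mamba the decision is a step size, computed separately for every channel or head \citep{gu2024,dao2024}, and Mamba-3 adds input-dependent rotation angles \citep{lahoti2026}. Each accumulated step size or angle is a clock, so a selective layer runs on many clocks at once.

The exponentially weighted signature (EWS) of \citet{bloch2026} is a sequence of iterated integrals whose first level is an SSM. Its authors show that one Mamba channel, or one Mamba-2 head, is a depth-one EWS when the clock is taken to be its own accumulated step size. Their layer has a single scalar clock. They list this as a limitation and suggest a vector-valued clock as the way to reproduce a whole selective layer. The EWS also has a second source of non-linearity, its truncation depth, and their universality theorem suggests that depth could stand in for the missing clocks. That theorem concerns compact sets of paths on a fixed horizon, and gives no rate.

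We find the exchange rate between clocks and depth. For a diagonal SSM, one number $q\in[0,1]$ measures how badly the available clocks match its rates, and in a natural normalisation the optimal error at depth $N$ is $q^N$, with no further constant. No increase in width and no choice of generator improves on it. For example, take two heads whose step sizes vary independently by a factor of $100$. Among layers that are linear in the values and have one clock computed from the gate, the best error at depth three is $(9/11)^3\approx0.55$, on a scale where a memoryless layer achieves $1$. Reaching $0.01$ takes depth $23$. With two clocks, depth one is exact.

\paragraph{Contributions}
All results concern a single layer with a readout that is linear in its state (Definition~\ref{def:layer}), and the normalised SSM (\ref{eq:ssm}).
\begin{enumerate}[leftmargin=1.5em]\setlength\itemsep{0pt}
\item For every diagonal SSM and every finite set of clocks computed from the gate, the optimal $L^2$ error at depth $N$ is shown to be $q^N$ for layers linear in the values, and at least $q^N/\sqrt2$ for all layers (Theorem~\ref{thm:exact}). The same exponential rate governs the uniform error when the damping is bounded above and below (Proposition~\ref{prop:uniform}).
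\item An explicit layer of width linear in $N$ gives the upper bound. It also applies to transitions that do not commute, with no dependence of the error on the dimension (Theorem~\ref{thm:upper}).
\item For $H$ independent heads, the best $q$ available from $H-1$ clocks is that of the time clock. A corresponding lower bound holds on a fixed sampling grid, for clocks that are continuous functions of the whole input (Theorem~\ref{thm:heads}).
\item For a gated delta rule in two dimensions, clocks in any number reduce the required depth by at most a constant factor (Theorem~\ref{thm:delta}).
\end{enumerate}

\paragraph{Related work}
\citet{cirone2024} identify the closure of diagonal and dense linear controlled differential equations with given gates, and their diagonal case is the qualitative form of our question at depth one. \citet{humphries2026} bound, at every sequence length, the effect of perturbing the step sizes of a selective SSM in terms of the largest logarithmic ratio between the two steps. \citet{heo2026} bound the error of one layer with commuting transitions from below by a commutator, and give short-time upper bounds for stacked layers. Approximation with fading memory goes back to \citet{boyd1985}, and was developed for signatures by \citet{abijaber2025}. Rates for truncating the classical signature are given by \citet{horvath2026} and \citet{abijaber2026}. We know of no earlier lower bound on the cost of a mismatched clock that holds at every depth, width and generator.

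The proofs adapt several classical ideas. The construction is the splitting of \citet{peaceman1955}, in the form that \citet{eyre1999} used to reach the rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for composite materials; see also \citet{moulinec2018}. We add a two-point dilation and a choice of starting value, which make the constant optimal. The model for the lower bound is Chebyshev's formula for the best polynomial approximation of $1/s$ \citep{achieser1956}, and its last step is the rank-one case of the theorem of \citet{nehari1957}. The test inputs are analogous to the extremal ellipses of pluripotential theory \citep{burns2005}. Section~\ref{sec:clocks} uses the symmetrisation and parity arguments of \citet{minsky1969}, and the fact that slowly turning projections carry a vector along with them \citep{aharonov1980}.

\paragraph{Background}
Let $\cX$ be any non-empty set. An \emph{input} on $[0,T]$ is a pair $(x,u)$ of right-continuous step functions with finitely many steps, consisting of the \emph{gate} $x_t\in\cX$ and the \emph{value} $u_t\in\C^n$. The two vary independently, and the steps have arbitrary lengths. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L^2[0,T]$ norm of a signal or the operator norm of a matrix.

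A \emph{rate} is a map $M\colon\cX\to\C^{n\times n}$ with $M(x)+M(x)^*$ positive definite for every $x$. Its selective SSM is
\begin{equation}\label{eq:ssm}
\dot h_t=-M(x_t)h_t+R(x_t)u_t,\qquad h_0=0,\qquad y_t=R(x_t)h_t,\qquad R=(M+M^*)^{1/2}.
\end{equation}
Mamba and Mamba-2 have real diagonal rates with entries $a\Delta(x)$, and input-dependent rotations give complex diagonal rates. The factor $R$ is the continuous-time counterpart of the input normalisation in Griffin \citep{de2024}. It fixes the units in which error is measured, since any other input-dependent lift and readout follow by applying pointwise linear maps to $u$ and $y$. With this choice $\frac{d}{dt}|h|^2=|u|^2-|y-u|^2$, and hence
\begin{equation}\label{eq:passive}
\|y-u\|\leq\|u\|.
\end{equation}

\section{The Cost of a Mismatched Clock}\label{sec:cost}

We allow the layer the three extensions that \citet{bloch2026} propose for reproducing a selective SSM: a vector-valued clock, a path computed from the input, and a readout computed from the input.

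\begin{definition}[EWS layer]\label{def:layer}
Clock speeds $f=(f_1,\dots,f_k)\colon\cX\to\R^k$ define the clocks $\theta_t=\int_0^tf(x_s)\,ds$. A layer of depth $N\geq1$ and width $m$ on these clocks consists of commuting generators $A_1,\dots,A_k\in\R^{m\times m}$, a map $\phi\colon\cX\times\C^n\to\R^m$, and real-linear readouts $L(x,u)\colon\bigoplus_{l=0}^N(\R^m)^{\otimes l}\to\C^n$, with $\phi$ and $L$ continuous in $u$. Writing $X_t=\int_0^t\phi(x_s,u_s)\,ds$ and $\theta\cdot A=\sum_j\theta^jA_j$, its state has levels $S_t^{(0)}=1$ and
\begin{equation}\label{eq:ews}
S^{(l)}_t=\int_{0<t_1<\dots<t_l<t}\big(e^{-(\theta_t-\theta_{t_1})\cdot A}dX_{t_1}\big)\otimes\dots\otimes\big(e^{-(\theta_t-\theta_{t_l})\cdot A}dX_{t_l}\big),
\end{equation}
and its output is $\hat y_t=L(x_t,u_t)S_t^{\leq N}$. The layer is \emph{value-linear} if $u\mapsto\hat y$ is complex-linear for each gate signal $x$.
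\end{definition}

For $k=1$, (\ref{eq:ews}) is the EWS of \citet{bloch2026} with the lift absorbed into $\phi$, and $f=1$ gives the time clock. Block-diagonal generators give several EWS heads side by side. The generators may have complex eigenvalues or Jordan blocks and need not be stable, and the clocks need not be monotone. The SSM (\ref{eq:ssm}) is itself linear in the values.

\begin{definition}[Error]\label{def:error}
The error of a layer is the least $\varepsilon\in[0,\infty]$ such that $\|y-\hat y\|\leq\varepsilon\|u\|$ for every $T$ and every input on $[0,T]$. We write $E_N(M;f)$ for its infimum over depth-$N$ layers of all widths with clock speeds $f$, and $\Elin_N(M;f)$ for the infimum over the value-linear ones.
\end{definition}

By (\ref{eq:passive}), the memoryless layer $\hat y=u$ has error at most one.

\begin{definition}[Mismatch]\label{def:mismatch}
Let $F$ be the complex span of $f_1,\dots,f_k$. The mismatch between a rate and the clocks is
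\[
q(M;f)=\inf_{\gamma\in F,\ \re\gamma\geq0}\ \sup_{x\in\cX}\ \Big\|\big(\gamma(x)-M(x)\big)\big(\overline{\gamma(x)}+M(x)\big)^{-1}\Big\|,
\]
where scalars stand for multiples of the identity.
\end{definition}

The choice $\gamma=0$ shows that $q\leq1$. For a scalar rate $\lambda$, the quantity inside the supremum is $|\gamma-\lambda|/|\bar\gamma+\lambda|$, the pseudo-hyperbolic distance in the right half-plane.

\begin{theorem}[Exact error -- Appendices~\ref{app:upper} and~\ref{app:lower}]\label{thm:exact}
Let $M=\diag(\lambda_1,\dots,\lambda_n)$ be a diagonal rate, let $f\colon\cX\to\R^k$ be any clock speeds, and set $q=\max_iq(\lambda_i;f)$. Then for every $N\geq1$,
\[
\Elin_N(M;f)=q^N\qquad\text{and}\qquad q^N/\sqrt2\leq E_N(M;f)\leq q^N.
\]
\end{theorem}

In particular $\Elin_N=(\Elin_1)^N$. Each level multiplies the error by the error of the best depth-one layer, and if depth one is no better than having no memory, then no depth is.

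The lower bound comes from convex duality. When no $\gamma\in F$ is close to $\lambda$, a separating functional yields a circle of rapidly switching inputs that all advance every clock at the same mean speed. Along this circle the response of the layer is a trigonometric polynomial of degree $N$, while that of the SSM has a pole at a distance fixed by $q$.

The mismatch is explicit in the main cases. For $\kappa\in[1,\infty)$ write
\[
q_\kappa=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad q_\infty=1.
\]

\begin{corollary}[Decay and rotation -- Appendix~\ref{app:discs}]\label{cor:values}
Let $\lambda$ be a scalar rate.
\begin{enumerate}[leftmargin=2em,label=\textup{(\roman*)}]\setlength\itemsep{0pt}
\item If $\lambda$ is real, then $\Elin_N(\lambda;f)=q_\kappa^N$, where $\kappa$ is the infimum of $\sup(\lambda/g)/\inf(\lambda/g)$ over the strictly positive $g$ in the real span of $f_1,\dots,f_k$, and $\kappa=\infty$ if there are none.
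\item If $\lambda(x)=1+ix$ on $\cX=[-\Omega,\Omega]$ with $\Omega>0$, then for the time clock $\Elin_N(\lambda;1)=e^{-N\operatorname{arsinh}(1/\Omega)}$.
\end{enumerate}
\end{corollary}

In (i), $\log\kappa$ is the distance from the step size to the span of the clock speeds in Hilbert's projective metric. For large $\kappa$, error $\varepsilon$ takes depth about $\frac12\sqrt\kappa\log(1/\varepsilon)$. By comparison, the Volterra series around the midpoint rate has ratio $(\kappa-1)/(\kappa+1)$ and needs depth of order $\kappa\log(1/\varepsilon)$. Part (i) also shows a risk of stopping clocks. If all the clocks stop on a gate at which the SSM still forgets, the error of value-linear layers is at least one at every depth. In (ii), the depth for large $\Omega$ is about $\Omega\log(1/\varepsilon)$, so an unmatched rotation costs linearly in its range, where an unmatched decay costs a square root.

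\subsection{The optimal layer}\label{sec:optimal}

The upper bound does not require the transitions to commute.

\begin{theorem}[Construction -- Appendix~\ref{app:upper}]\label{thm:upper}
For every rate $M\colon\cX\to\C^{n\times n}$, all clock speeds $f$ and every $N\geq1$,
\[
\Elin_N(M;f)\leq q(M;f)^N.
\]
Layers of width $2nN+2n^2(N-1)$ suffice, with generators made of $2\times2$ scaled rotation blocks and zeros.
\end{theorem}

Few coordinates of the EWS are used. The output is computed by $N$ filters in $\C^n$, each driven by the earlier ones, so it needs a state of $nN$ complex numbers. The input-dependent readout and the $L^2$ norm make the constant exact, but they do not affect the exponential rate.

\begin{proposition}[Uniform error -- Appendix~\ref{app:uniform}]\label{prop:uniform}
Let $\lambda$ be a scalar rate with $0<r_{\min}\leq\sqrt{2\re\lambda}\leq r_{\max}<\infty$ and $q=q(\lambda;f)<1$. Let $U_N$ be the infimum, over depth-$N$ layers, of the supremum of $|h_t-\hat y_t|$ over all times and all inputs with $|u|\leq1$. Then
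\[
\frac{q^N}{\sqrt2\,r_{\max}}\leq U_N\leq\frac{17\sqrt N\,q^N}{(1-q)\,r_{\min}},
\]
and the upper bound holds with a constant readout.
\end{proposition}

\section{How Many Clocks an SSM Needs}\label{sec:clocks}

We now let the layer choose its clocks. The first target has $H$ heads whose step sizes vary independently. One might expect each additional clock to reduce the mismatch. In the worst case over inputs, nothing is gained until every head has its own.

\begin{theorem}[Independent heads -- Appendix~\ref{app:heads}]\label{thm:heads}
Let $H\geq2$, $\kappa>1$, $\cX=[1,\kappa]^H$ and $M(x)=\diag(x_1,\dots,x_H)$.
\begin{enumerate}[leftmargin=2em,label=\textup{(\roman*)}]\setlength\itemsep{0pt}
\item For every $k<H$ and every $f\colon\cX\to\R^k$, we have $\max_iq(x_i;f)\geq q_\kappa$ and $\Elin_N(M;f)\geq q_\kappa^N$. Equality holds for the time clock. With the $H$ speeds $f(x)=x$, depth one is exact.
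\item Restrict the inputs to values in $[0,1]^H$ and to steps of a fixed length $\Delta>0$, and allow the clock speeds to be any continuous functions of $(x,u)$. Then every depth-$N$ layer with fewer than $H$ clocks satisfies
\[
\sup\ \max_i\,|(h_t-\hat y_t)_i|\geq\frac{q_{\kappa_\Delta}^N}{\sqrt2},\qquad\kappa_\Delta=\frac{1-e^{-\kappa\Delta}}{1-e^{-\Delta}},
\]
where the supremum is over these inputs and the grid times.
\end{enumerate}
\end{theorem}

Since $\kappa_\Delta\to\kappa$ as $\Delta\to0$, part (ii) shows that the obstruction does not depend on arbitrarily fast switching. On a fixed grid, the time, variation, blended, gated and clamped clocks of \citet{bloch2026} all have continuous speeds when the path increments depend continuously on the input.

Our second target has transitions that do not commute. For $x\in[0,\pi)$ let
\begin{equation}\label{eq:delta}
M(x)=I+(\kappa-1)\,\mathsf k(x)\mathsf k(x)^\top,\qquad\mathsf k(x)=(-\sin x,\cos x)^\top.
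\end{equation}
Over a step of length $\Delta$ its transition is $e^{-\Delta}(I-\beta\,\mathsf k\mathsf k^\top)$ with $\beta=1-e^{-(\kappa-1)\Delta}$, which is that of the gated delta rule \citep{yang2025} with key $\mathsf k$.

\begin{theorem}[Gated delta rule -- Appendix~\ref{app:delta}]\label{thm:delta}
Let $M$ be the rate \textup{(\ref{eq:delta})} with $\kappa\geq3$. With the time clock, $\Elin_N(M;1)\leq e^{-2N/\sqrt\kappa}$. Conversely, every depth-$N$ layer, with any number of clocks whose speeds are arbitrary functions of $(x,u)$, has error at least
\[
\tfrac45\exp\Big(-\frac{18(N+1)}{\sqrt{\kappa-1}}\Big).
\]
\end{theorem}

For $\varepsilon\leq\frac12$, the least depth that reaches error $\varepsilon$ is therefore within absolute constant factors of $\sqrt\kappa\log(1/\varepsilon)$, both for the time clock and for the best choice of clocks.

\section{Conclusions}

This paper determined how far truncation depth can replace clocks in a single EWS layer. For normalised diagonal SSMs, clocks computed from the gate and value-linear layers, the optimal $L^2$ error is the $N$-th power of the mismatch. A vector-valued clock is thus necessary, as well as sufficient, for such a layer to reproduce independent selective heads at finite depth, and it needs one coordinate per head. For the gated delta rule the position is reversed: clocks save only a constant factor in depth, and depth alone reaches any accuracy. Appendix~\ref{app:limitations} sets out what these results leave open.

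\appendix

\bigskip
Appendix~\ref{app:limitations} states the limits of the results. Appendix~\ref{app:discs} records two identities on which both bounds rest. Appendices~\ref{app:upper} and~\ref{app:lower} prove the upper and lower bounds, and can be read in either order. Appendix~\ref{app:uniform} transfers them to the uniform norm, and Appendix~\ref{app:learned} treats learned clocks.

\section{Limitations}\label{app:limitations}

The lower bounds concern one layer whose clock speeds, path increments and readout depend on the current input. They do not cover stacked layers, readouts that are non-linear in the state, or the general causal clocks permitted by \citet{bloch2026}, which may have memory of their own. In Theorem~\ref{thm:exact} the clocks see the gate but not the value. Apart from Theorem~\ref{thm:heads}(ii), the lower bounds use inputs with arbitrarily short steps. The upper bounds use a path computed non-linearly from the gate. All errors are worst-case, and we make no claim about training or about typical data. We do not determine $E_N$ within the factor $\sqrt2$ of Theorem~\ref{thm:exact}, or the best constant in the exponent of Theorem~\ref{thm:delta}.

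\section{Pseudo-hyperbolic discs}\label{app:discs}

For $\gamma\in\C$ and $0<\rho<1$, set
\[
c_\rho(\gamma)=\frac{\gamma+\rho^2\bar\gamma}{1-\rho^2}=\frac{1+\rho^2}{1-\rho^2}\re\gamma+i\im\gamma,\qquad b_\rho(\gamma)=\frac{2\rho\re\gamma}{1-\rho^2}.
\]

\begin{lemma}\label{lem:identities}
For $K\in\C^{n\times n}$ and $e\in\C^n$, with $c=c_\rho(\gamma)$ and $b=b_\rho(\gamma)$,
\begin{align}
|(\bar\gamma+K)e|^2-|(\gamma-K)e|^2&=2(\re\gamma)\,e^*(K+K^*)e,\label{eq:id1}\\
|(\gamma-K)e|^2-\rho^2|(\bar\gamma+K)e|^2&=(1-\rho^2)\big(|(K-c)e|^2-b^2|e|^2\big).\label{eq:id2}
\end{align}
\end{lemma}

\begin{proof}
Expanding the squares gives
\begin{align*}
|(\bar\gamma+K)e|^2&=|\gamma|^2|e|^2+|Ke|^2+2\re(\gamma\,e^*Ke),\\
|(\gamma-K)e|^2&=|\gamma|^2|e|^2+|Ke|^2-2\re(\bar\gamma\,e^*Ke).
\end{align*}
Both identities follow, the second because $(1-\rho^2)\bar c=\bar\gamma+\rho^2\gamma$ and $|c|^2-b^2=|\gamma|^2$.
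\end{proof}

Let $\re\lambda>0$. Since $|\bar\gamma+\lambda|=|\bar\lambda+\gamma|$, the scalar case of (\ref{eq:id2}) with the roles of the two arguments exchanged shows that
\begin{equation}\label{eq:disc}
D_\rho(\lambda):=\{\gamma\in\C:|\gamma-\lambda|\leq\rho|\bar\gamma+\lambda|\}=\{\gamma\in\C:|\gamma-c_\rho(\lambda)|\leq b_\rho(\lambda)\}.
\end{equation}
This disc lies in the open right half-plane. For a scalar rate, $q(\lambda;f)$ is therefore the infimum of the $\rho\in(0,1)$ for which some $\gamma\in F$ has $\gamma(x)\in D_\rho(\lambda(x))$ for all $x$, and it is one if there is no such $\rho$. When $\lambda$ is real, $D_\rho(\lambda)$ has as a diameter the interval
\begin{equation}\label{eq:interval}
\Big[\frac{1-\rho}{1+\rho}\,\lambda,\ \frac{1+\rho}{1-\rho}\,\lambda\Big].
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:values}]
By Theorem~\ref{thm:exact} it suffices to compute $q$. In (i), the discs are symmetric about the real axis, so $\gamma$ may be replaced by its real part, which lies in the real span of the speeds. By (\ref{eq:interval}), a positive function $g$ has a multiple lying in all the discs if and only if $\sup(\lambda/g)/\inf(\lambda/g)\leq(1+\rho)^2/(1-\rho)^2$. Hence $q=q_\kappa$.

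In (ii), $\gamma$ is a constant. The discs all have radius $2\rho/(1-\rho^2)$, and their centres fill a vertical segment of length $2\Omega$. They have a common point if and only if $2\rho/(1-\rho^2)\geq\Omega$, that is, $\sinh\log(1/\rho)\leq1/\Omega$.
\end{proof}

\section{The upper bound}\label{app:upper}

We prove Theorem~\ref{thm:upper}. If $q(M;f)=1$, the layer $\hat y=u$ suffices. Otherwise fix $\rho$ with $q(M;f)<\rho<1$, and choose $\gamma\in F$ with
\begin{equation}\label{eq:gamma}
|(\gamma-M)e|\leq\rho\,|(\bar\gamma+M)e|\qquad\text{for all $x\in\cX$ and $e\in\C^n$.}
\end{equation}
We suppress the argument $x$. By (\ref{eq:id1}), $\alpha:=\re\gamma$ is strictly positive. We construct a value-linear layer with error at most $\rho^N$.

\subsection{A two-point dilation}

\begin{lemma}\label{lem:dilation}
For each $x$ there are matrices $M_+$ and $M_-$ with average $M$ such that $\bar\gamma+M_\pm$ is invertible and, with $Q_\pm=M_\pm+M_\pm^*$,
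\begin{equation}\label{eq:dilation}
|(\gamma-M_\pm)e|=\rho\,|(\bar\gamma+M_\pm)e|,\qquad e^*Q_\pm e=\frac{1-\rho^2}{2\alpha}|(\bar\gamma+M_\pm)e|^2\qquad\text{for all $e$.}
\end{equation}
\end{lemma}

\begin{proof}
Let $c=c_\rho(\gamma)$ and $b=b_\rho(\gamma)>0$. By (\ref{eq:gamma}) and (\ref{eq:id2}), $\|M-c\|\leq b$. The singular value decomposition thus has the form $M-c=b\,V\cos(\Theta)V'$, with $V,V'$ unitary and $\Theta$ real diagonal. Set $M_\pm=c+b\,Ve^{\pm i\Theta}V'$. These average to $M$, and $|(M_\pm-c)e|=b|e|$, so (\ref{eq:id2}) gives the first equality. Substituting it into (\ref{eq:id1}) gives the second. If $(\bar\gamma+M_\pm)e=0$, then also $(\gamma-M_\pm)e=0$, and adding the two gives $2\alpha e=0$.
\end{proof}

We write $\av$ for the average over the two signs. In particular $Q_\pm$ is positive definite and $\av Q_\pm=R^2$.

\subsection{The iteration and its error}

Given an input, set $h^0_\pm=R^{-1}u$, and for $l=1,\dots,N$ define $z^l$ and $h^l_\pm$ by
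\begin{align}
\dot z^l&=-\gamma z^l+\av\big[(\gamma-M_\pm)h^{l-1}_\pm\big]+Ru,\qquad z^l_0=0,\label{eq:it1}\\
(\bar\gamma+M_\pm)h^l_\pm&=2\alpha z^l-(\gamma-M_\pm)h^{l-1}_\pm,\label{eq:it2}
\end{align}
with all coefficients evaluated at $x_t$. The output is $\hat y=R^{-1}\av[Q_\pm h^N_\pm]$.

\begin{lemma}\label{lem:energy}
For every input, $\|y-\hat y\|\leq\rho^N\|u\|$.
\end{lemma}

\begin{proof}
Equations (\ref{eq:it1}) and (\ref{eq:it2}) also hold with the true state $h$ in place of $z^l$, $h^l_\pm$ and $h_\pm^{l-1}$. Put $d^l=h-z^l$, $e^l_\pm=h-h^l_\pm$ and $\xi_\pm=(\gamma-M_\pm)e^{l-1}_\pm$. Subtracting gives
\[
\dot d^l=-\gamma d^l+\av\xi_\pm,\qquad d^l_0=0,\qquad(\bar\gamma+M_\pm)e^l_\pm=2\alpha d^l-\xi_\pm.
\]
Let $\cE_l=\av[(e^l_\pm)^*Q_\pm e^l_\pm]$, a non-negative function of time. By (\ref{eq:dilation}),
\begin{equation}\label{eq:two-energies}
\cE_l=\frac{1-\rho^2}{2\alpha}\av|2\alpha d^l-\xi_\pm|^2,\qquad\rho^2\cE_{l-1}=\frac{1-\rho^2}{2\alpha}\av|\xi_\pm|^2.
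\end{equation}
Since $\frac d{dt}|d^l|^2=-2\alpha|d^l|^2+2\re\big((d^l)^*\av\xi_\pm\big)$, expanding the first square yields
\begin{equation}\label{eq:energy}
\cE_l+(1-\rho^2)\frac d{dt}|d^l|^2=\rho^2\cE_{l-1}
\end{equation}
away from the jumps of the input. The function $d^l$ is continuous and starts at zero, so $\int_0^T\cE_l\leq\rho^2\int_0^T\cE_{l-1}$.

At the start of the iteration, $\cE_0=|R(h-R^{-1}u)|^2=|y-u|^2$. At the end, $y-\hat y=R^{-1}\av[Q_\pm e_\pm^N]$, and for a unit vector $v$ the Cauchy--Schwarz inequality gives
\[
|v^*(y-\hat y)|^2\leq\av\big[(R^{-1}v)^*Q_\pm R^{-1}v\big]\,\cE_N=\cE_N.
\]
Hence $\|y-\hat y\|\leq\rho^N\|y-u\|$, and (\ref{eq:passive}) completes the proof.
\end{proof}

\subsection{The iteration is an EWS layer}

Solving (\ref{eq:it2}) recursively expresses $h^l_\pm$ as a linear combination of $z^1,\dots,z^l$ and $u$ at the same time. The matrix coefficients depend only on the gate, and that of $z^i$ depends on $l$ and $i$ only through $l-i$. There are therefore matrix functions $P_j$, $B_j$ and $C_j$ on $\cX$ with
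\[
\dot z^l=-\gamma z^l+\sum_{i<l}P_{l-i}\,z^i+B_lu,\qquad\hat y=C_0u+\sum_{l=1}^NC_lz^l.
\]
Write $\gamma=\sum_j\gamma_jf_j$ with $\gamma_j\in\C$, and $\Gamma_t=\sum_j\gamma_j\theta^j_t$. Because $\gamma$ is scalar, variation of constants gives
\[
z^l_t=\sum_{s=1}^l\ \sum_{\substack{j_1+\dots+j_s=l\\ j_1,\dots,j_s\geq1}}\int_{0<t_1<\dots<t_s<t}P_{j_s}(x_{t_s})\cdots P_{j_2}(x_{t_2})\,e^{-(\Gamma_t-\Gamma_{t_1})}B_{j_1}(x_{t_1})u_{t_1}\,dt_1\cdots dt_s.
\]
Let $\phi(x,u)$ list two groups of complex channels: the entries of $B_j(x)u$ for $j\leq N$, and the entries of $P_j(x)$ for $j<N$. Let $A_j$ act as multiplication by $\gamma_j$ on the first group and as zero on the second. Identifying $\C$ with $\R^2$ gives commuting real generators of width $2nN+2n^2(N-1)$. Each entry of each integral above is a linear combination of coordinates of $S_t^{(s)}$, for words whose first letter lies in the first group and whose other letters lie in the second. Thus $z^l$ is a constant readout of $S^{\leq l}$, and $\hat y$ is the output of a value-linear layer of depth $N$.

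Letting $\rho$ decrease to $q(M;f)$ proves Theorem~\ref{thm:upper}. For a diagonal rate, we apply it to each $\lambda_i$ and take the direct sum of the layers. The error of the sum is at most the largest of their errors, which proves the upper bounds in Theorem~\ref{thm:exact}.

\section{The lower bound}\label{app:lower}

Restricting the values to the $i$-th coordinate axis and keeping the $i$-th output turns a layer for $\diag(\lambda_1,\dots,\lambda_n)$ into a layer for $\lambda_i$ with no larger error. The lower bounds in Theorem~\ref{thm:exact} therefore follow from the scalar case, which we state in a slightly stronger form.

\begin{proposition}\label{prop:lower}
Let $\lambda$ be a scalar rate, $r=\sqrt{2\re\lambda}$ and $q=q(\lambda;f)$. Consider a depth-$N$ layer with clock speeds $f$.
\begin{enumerate}[leftmargin=2em,label=\textup{(\roman*)}]\setlength\itemsep{0pt}
\item If it is value-linear and $\|y-\hat y\|\leq\varepsilon\|u\|$ for all inputs, then $\varepsilon\geq q^N$.
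\item If, for some $c>0$, $\|y-\hat y\|\leq\varepsilon\|u\|$ for all inputs with $|u_t|=c\,r(x_t)$, then $\varepsilon\geq q^N/\sqrt2$.
\end{enumerate}
\end{proposition}

We may assume that $q>0$, and we fix $\rho_0\in(0,q)$.

\subsection{A circle of inputs that the clocks cannot distinguish}

Given gates $x_1,\dots,x_J$, not necessarily distinct, and non-zero weights $w_1,\dots,w_J\in\C$, write $\lambda_j=\lambda(x_j)$, $a_j=\re\lambda_j$, $r_j=\sqrt{2a_j}$ and $\sigma_j=w_j/|w_j|$. For $\zeta\neq0$ define
\[
p_j(\zeta)=|w_j|-\frac12\Big(w_j\zeta+\frac{\bar w_j}{\zeta}\Big),\qquad g_j(\zeta)=\sqrt{\frac{|w_j|}2}\Big(1-\frac{\bar\sigma_j}\zeta\Big),\qquad\mu(\zeta)=\sum_jp_j(\zeta)\lambda_j.
\]
Then $p_j=-\sigma_j\zeta g_j^2$ everywhere, and $p_j=|g_j|^2\geq0$ on the unit circle $\mathbb T$. We will hold gate $x_j$ for a time proportional to $p_j(\zeta)$, so that $\mu$ is the mean rate.

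\begin{lemma}\label{lem:certificate}
There are gates and weights as above, $\rho\in(\rho_0,1)$ and $\nu\in\R$ such that, with $\zeta_0=1/\rho$ and $\Sigma=\sum_jr_j^2|g_j(\zeta_0)|^2>0$:
\begin{enumerate}[leftmargin=2em,label=\textup{(\alph*)}]\setlength\itemsep{0pt}
\item $\sum_jp_j(\zeta)f(x_j)$ does not depend on $\zeta$;
\item $\re\mu>0$ on $\mathbb T$;
\item $\zeta\,(i\nu+\mu(\zeta))$ is a polynomial of degree two, with one zero in $|\zeta|<1$ and the other at $\zeta_0$;
\item $\displaystyle\lim_{\zeta\to\zeta_0}\frac{1-\rho\zeta}{i\nu+\mu(\zeta)}=\frac{1-\rho^2}{\Sigma}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\rho_0<q$, no $\gamma\in F$ satisfies all the constraints $\gamma(x)\in D_{\rho_0}(\lambda(x))$. The space $F$ is finite-dimensional, so evaluation at some finite set of gates is injective on it, and the constraints at those gates define a compact subset of $F$. Every constraint is closed. By the finite intersection property, the constraints at some finite set $x_1,\dots,x_J$ are already incompatible.

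The compact convex set $\prod_jD_{\rho_0}(\lambda_j)$ is then disjoint from the complex subspace $\{(\gamma(x_j))_j:\gamma\in F\}$ of $\C^J$. Strict separation gives $w\in\C^J$ such that $z\mapsto\re\sum_jw_jz_j$ vanishes on the subspace and is positive on the product of discs. The first property gives $\sum_jw_jf(x_j)=0$. As $f$ is real, also $\sum_j\bar w_jf(x_j)=0$, which proves (a). By (\ref{eq:disc}), the second property reads
\[
\sum_j\Big(\re\big(w_jc_{\rho_0}(\lambda_j)\big)-|w_j|\,b_{\rho_0}(\lambda_j)\Big)>0.
\]
Multiplying by $(1-\rho_0^2)/(2\rho_0)$ turns this into $\re\mu(1/\rho_0)<0$. We discard the gates with $w_j=0$.

Now append two further copies of $x_1$, with weights $\delta$ and $-\delta$ for a small $\delta>0$. This preserves $\sum_jw_jf(x_j)=0$ and adds the constant $2\delta\lambda_1$ to $\mu$. Thus (b) holds, and $\re\mu(1/\rho_0)<0$ still holds if $\delta$ is small enough.

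Let $\zeta_0$ be a zero of $\re\mu$ of least modulus in $|\zeta|\geq1$. Then $1<|\zeta_0|<1/\rho_0$, and we set $\rho=1/|\zeta_0|$. Multiplying all the weights by one unimodular number rotates the variable $\zeta$ and preserves (a) and (b), so we may assume that $\zeta_0=1/\rho$. Put $\nu=-\im\mu(\zeta_0)$. The polynomial $\zeta(i\nu+\mu)$ has degree at most two and vanishes at $\zeta_0$. By (b) it has winding number one on $\mathbb T$, so it also has exactly one zero in the unit disc. This proves (c).

By minimality, $\re\mu\geq0$ on the circle $|\zeta|=1/\rho$, with equality at $\zeta_0$. Its angular derivative there, which is $-\im(\zeta_0\mu'(\zeta_0))$, must vanish. Set
\[
W=\sum_j|w_j|a_j,\qquad P=\re\sum_jw_j\lambda_j,\qquad\tilde P=\re\sum_j\bar w_j\lambda_j.
\]
Since $\zeta_0\mu'(\zeta_0)$ is real, $-\zeta_0\mu'(\zeta_0)=\frac12(P/\rho-\rho\tilde P)$. The equation $\re\mu(\zeta_0)=0$ says that $W=\frac12(P/\rho+\rho\tilde P)$. Therefore
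\begin{equation}\label{eq:sigma}
\Sigma=(1+\rho^2)W-2\rho\sum_ja_j\re w_j=(1+\rho^2)W-\rho(P+\tilde P)=\frac{1-\rho^2}2\Big(\frac P\rho-\rho\tilde P\Big).
\end{equation}
The limit in (d) equals $-1/(\zeta_0\mu'(\zeta_0))$, which is $(1-\rho^2)/\Sigma$.
\end{proof}

\subsection{Averaging}

Let $\mathbb T'$ be the unit circle with the finitely many zeros of the $p_j$ removed. A \emph{test input} with amplitude $v\in\C^J$ is specified by $\zeta\in\mathbb T'$, $\tau>0$ and an integer $K\geq1$. With $\eta=\tau/K$, it consists of $K$ cycles. Cycle $\ell\in\{0,\dots,K-1\}$ holds the input $(x_j,v_je^{i\nu\ell\eta})$ for time $\eta\,p_j(\zeta)$, for $j=1,\dots,J$ in turn. Define
\[
\Psi(\zeta;v)=\frac{\sum_jp_j(\zeta)r_jv_j}{i\nu+\mu(\zeta)}.
\]

\begin{lemma}\label{lem:averaging}
Given a depth-$N$ layer and $\delta>0$, there are functions $Y_j(\zeta;v)$, which for each $v$ are Laurent polynomials in $\zeta$ with exponents between $-N$ and $N$, with the following property. If $\|y-\hat y\|\leq\varepsilon\|u\|$ on all test inputs with amplitude $v$, then
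\begin{equation}\label{eq:averaged}
\sum_j|g_j(\zeta)|^2\,\big|r_j\Psi(\zeta;v)-Y_j(\zeta;v)\big|^2\leq(\varepsilon+\delta)^2\sum_j|g_j(\zeta)v_j|^2\qquad\text{for all $\zeta\in\mathbb T'$.}
\end{equation}
If the layer is value-linear, then each $Y_j$ is complex-linear in $v$.
\end{lemma}

\begin{proof}
The generators commute, so differentiating (\ref{eq:ews}) gives
\[
\dot S^{(l)}=-\Lambda_{f(x)\cdot A}\,S^{(l)}+S^{(l-1)}\otimes\phi(x,u),
\]
where $\Lambda_{A'}$ is the sum of the actions of a matrix $A'$ on the $l$ tensor factors, as in \citet[Proposition~1]{bloch2026}. Since $S^{(0)}=1$, the pair $\Xi=(h,S^{\leq N})$ solves a real-linear equation $\dot\Xi=\mathcal A(x,u)\Xi$ with $\mathcal A$ continuous in $u$.

Fix $v$, $\zeta$ and $\tau$. The transition over cycle $\ell$ is $I+\eta\,\bar{\mathcal A}(\ell\eta)+O(\eta^2)$ uniformly in $\ell$, where $\bar{\mathcal A}(s)=\sum_jp_j(\zeta)\mathcal A(x_j,v_je^{i\nu s})$ is continuous. Within a cycle the state moves by $O(\eta)$. By the convergence of Euler's method, as $K\to\infty$ the state during cycle $\ell$ is within $o(1)$, uniformly in $\ell$, of the solution of $\frac d{ds}\tilde\Xi=\bar{\mathcal A}(s)\tilde\Xi$ at $s=\ell\eta$. The components of this solution are
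\begin{align*}
\tilde h_s&=\Psi(\zeta;v)\,\big(e^{i\nu s}-e^{-\mu(\zeta)s}\big),\\
\tilde S^{(l)}_s&=\int_{0<s_1<\dots<s_l<s}\ \bigotimes_{b=1}^l\Big(e^{-(s-s_b)\tilde A}\sum_jp_j(\zeta)\,\phi(x_j,v_je^{i\nu s_b})\Big)\,ds_1\cdots ds_l,
\end{align*}
where $\tilde A=\sum_jp_j(\zeta)f(x_j)\cdot A$. By Lemma~\ref{lem:certificate}(a), $\tilde A$ does not depend on $\zeta$. Hence
\[
Y_j(\zeta;v):=\frac1\tau\int_0^\tau e^{-i\nu s}L(x_j,v_je^{i\nu s})\,\tilde S^{\leq N}_s\,ds
\]
is a Laurent polynomial with exponents between $-N$ and $N$. For a value-linear layer and $\zeta\in\mathbb T'$, the integrand is a limit of quantities linear in $v$. The identities expressing linearity then hold on $\mathbb T'$, and so for all $\zeta\neq0$.

Letting $K\to\infty$ in $\|y-\hat y\|^2\leq\varepsilon^2\|u\|^2$ gives
\[
\sum_jp_j\int_0^\tau\big|r_j\tilde h_s-L(x_j,v_je^{i\nu s})\tilde S_s^{\leq N}\big|^2ds\leq\varepsilon^2\tau\sum_jp_j|v_j|^2.
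\]
We apply the Cauchy--Schwarz inequality against $e^{-i\nu s}$ to each integral, and obtain
\[
\sum_jp_j\big|(1-\chi)r_j\Psi-Y_j\big|^2\leq\varepsilon^2\sum_jp_j|v_j|^2,\qquad\chi=\frac{1-e^{-(i\nu+\mu)\tau}}{(i\nu+\mu)\tau}.
\]
On $\mathbb T$ we have $\sum_jp_jr_j^2=2\re\mu$, so Cauchy--Schwarz also gives $\sum_jp_j|r_j\Psi|^2\leq4\sum_jp_j|v_j|^2$. Moreover $|\chi|\leq2/(\tau\min_{\mathbb T}\re\mu)$. Choose $\tau$, independently of $v$ and $\zeta$, so that $2|\chi|\leq\delta$. The triangle inequality and $p_j=|g_j|^2$ then give (\ref{eq:averaged}).
\end{proof}

Only a finite horizon is used, which is why the generators need not be stable.

\subsection{The pole}

\begin{lemma}\label{lem:pole}
Let $G$ be a $\C^J$-valued rational function with $|G|\leq C$ on $\mathbb T'$. Suppose that $G(\zeta)=O(|\zeta|^N)$ at infinity, and that its only finite pole in $|\zeta|>1$ is an at most simple one at $\zeta_0=1/\rho$. Then
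\[
C\geq\frac{\rho^{N+1}}{1-\rho^2}\,\Big|\lim_{\zeta\to\zeta_0}(1-\rho\zeta)G(\zeta)\Big|.
\]
\end{lemma}

\begin{proof}
Being bounded on $\mathbb T'$, $G$ has no pole on $\mathbb T$. The function $\zeta^{-N}\frac{1-\rho\zeta}{\zeta-\rho}G(\zeta)$ is holomorphic on $|\zeta|\geq1$, including at infinity, and has norm $|G|$ on $\mathbb T$. By the maximum principle, its value at $\zeta_0$ has norm at most $C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Fix $\delta>0$ and take $Y$ from Lemma~\ref{lem:averaging}.

(i) Here (\ref{eq:averaged}) holds for every $v$, and $Y$ is linear in $v$. For a unit vector $\beta\in\C^J$, let
\[
v_j(\zeta)=\frac{\beta_j}{g_j(\zeta)},\qquad G_j(\zeta)=g_j(\zeta)\big(r_j\Psi(\zeta;v(\zeta))-Y_j(\zeta;v(\zeta))\big).
\]
Then $G$ is rational, and $|G|\leq\varepsilon+\delta$ on $\mathbb T'$. Each $g_j$ is holomorphic and non-zero on $|\zeta|>1$, including at infinity. By Lemma~\ref{lem:certificate}(c), $\Psi(\zeta;v(\zeta))$ is bounded at infinity and its only possible pole in $|\zeta|>1$ is a simple one at $\zeta_0$. Thus Lemma~\ref{lem:pole} applies.

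The numerator of $\Psi$ at $\zeta_0$ is $-\zeta_0\sum_j\sigma_jr_jg_j(\zeta_0)\beta_j$, and we choose $\beta$ to give it its largest modulus, $\sqrt\Sigma/\rho$. The vector $(r_jg_j(\zeta_0))_j$ has norm $\sqrt\Sigma$. By Lemma~\ref{lem:certificate}(d),
\[
\Big|\lim_{\zeta\to\zeta_0}(1-\rho\zeta)G(\zeta)\Big|=\sqrt\Sigma\cdot\frac{\sqrt\Sigma}\rho\cdot\frac{1-\rho^2}\Sigma=\frac{1-\rho^2}\rho.
\]
Hence $\varepsilon+\delta\geq\rho^N>\rho_0^N$.

(ii) Now the amplitude must be independent of $\zeta$. Take $v_j=c\,r_j\overline{p_j(\zeta_0)}/|p_j(\zeta_0)|$. The test inputs then satisfy $|u_t|=c\,r(x_t)$, and the numerator of $\Psi$ at $\zeta_0$ is $c\sum_jr_j^2|p_j(\zeta_0)|=c\,\Sigma/\rho$.

On $\mathbb T$, the sum $\sum_jr_j^2p_j$ is a strictly positive trigonometric polynomial of degree at most one. By the Fej\'er--Riesz factorisation it equals $|\omega|^2$ there, for some $\omega(\zeta)=\omega_0+\omega_1/\zeta$ with $|\omega_0|>|\omega_1|$. Comparing coefficients gives $|\omega_0|^2+|\omega_1|^2=2W$ and $\omega_0\bar\omega_1=-\sum_ja_jw_j$. By the first equality in (\ref{eq:sigma}),
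\[
|\omega(\zeta_0)|^2\leq|\omega_0+\rho\omega_1|^2+|\rho\omega_0+\omega_1|^2=2\Sigma.
\]
Let $G_j=g_j(r_j\Psi-Y_j)/(c\,\omega)$. By (\ref{eq:averaged}), $|G|\leq\varepsilon+\delta$ on $\mathbb T'$. As $\omega$ has no zero in $|\zeta|\geq1$ or at infinity, Lemma~\ref{lem:pole} applies again, with
\[
\Big|\lim_{\zeta\to\zeta_0}(1-\rho\zeta)G(\zeta)\Big|=\frac{\sqrt\Sigma}{|\omega(\zeta_0)|}\cdot\frac\Sigma\rho\cdot\frac{1-\rho^2}\Sigma\geq\frac{1-\rho^2}{\sqrt2\,\rho}.
\]
Hence $\varepsilon+\delta>\rho_0^N/\sqrt2$.

In both cases we conclude by letting $\delta\to0$ and $\rho_0\to q$.
\end{proof}

\section{The uniform error}\label{app:uniform}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
Suppose that a layer approximates $h$ within $U$ whenever $|u|\leq1$, and multiply its readout by $r(x)=\sqrt{2\re\lambda(x)}$. On inputs with $|u_t|=r(x_t)/r_{\max}$, the new output differs from $y_t$ by at most $r_{\max}U|u_t|$. Proposition~\ref{prop:lower}(ii) gives $r_{\max}U\geq q^N/\sqrt2$.

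For the upper bound, take $\rho\in(q,1)$ and use the constant readout $z^N$ of Appendix~\ref{app:upper}, whose error is $d^N$. Let $|u|\leq1$. Since
\[
\tfrac d{dt}|h|^2\leq2|y|-|y|^2\leq2-\tfrac12r_{\min}^2|h|^2,
\]
we have $|h|\leq2/r_{\min}$. Taking real parts in $|\lambda-c_\rho(\gamma)|\leq b_\rho(\gamma)$ gives $r^2\leq2\alpha(1+\rho)/(1-\rho)$. Therefore
\begin{equation}\label{eq:initial}
\cE_0=|rh-u|^2\leq\frac{9r^2}{r_{\min}^2}\leq\frac{9(1+\rho)}{(1-\rho)r_{\min}^2}\cdot2\alpha.
\end{equation}
Set $\eta=1/(2N)$, $w_t=\exp\big(\eta\int_0^t2\alpha(x_s)\,ds\big)$ and $I_l=\big(\int_0^Tw\,\cE_l\big)^{1/2}$. Multiplying (\ref{eq:energy}) by $w$ and integrating by parts gives
\[
I_l^2+(1-\rho^2)w_T|d_T^l|^2=\rho^2I_{l-1}^2+\eta\int_0^Tw\,(1-\rho^2)\,2\alpha|d^l|^2\leq\rho^2I_{l-1}^2+\eta\,(I_l+\rho I_{l-1})^2,
\]
where the last step is the triangle inequality for $2\alpha d^l=(2\alpha d^l-\xi_\pm)+\xi_\pm$, together with (\ref{eq:two-energies}). Dropping the boundary term yields $I_l\leq\frac{1+\eta}{1-\eta}\rho I_{l-1}$, and so $I_{N-1}\leq e\,\rho^{N-1}I_0$. Keeping it for $l=N$ and maximising over $I_N$ yields
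\[
(1-\rho^2)\,w_T|d^N_T|^2\leq\frac{\rho^2I_{N-1}^2}{1-\eta}\leq2e^2\rho^{2N}I_0^2.
\]
By (\ref{eq:initial}), $I_0^2\leq18N(1+\rho)\,w_T/\big((1-\rho)r_{\min}^2\big)$. Hence $|d_T^N|\leq6e\sqrt N\rho^N/\big((1-\rho)r_{\min}\big)$ for every $T$. Finally, $6e<17$, and we let $\rho$ decrease to $q$.
\end{proof}

\section{Learned clocks}\label{app:learned}

\subsection{Independent heads}\label{app:heads}

We use two classical results. The Borsuk--Ulam theorem states that a continuous map from the sphere $S^{H-1}$ to $\R^k$, with $k<H$, takes the same value at some pair of antipodal points. Radial projection identifies this sphere with the boundary of the cube $[1,\kappa]^H$, on which antipodal points lie on opposite faces. Thus, for every continuous $\tilde f\colon[1,\kappa]^H\to\R^k$, there are points $z,z'$ and an index $i$ with
\begin{equation}\label{eq:borsuk}
\tilde f(z)=\tilde f(z'),\qquad z_i=1,\qquad z'_i=\kappa.
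\end{equation}
Chebyshev's formula \citep{achieser1956} states that, for $a>1$, the least uniform error of a polynomial of degree at most $N$ approximating $1/(a-t)$ on $[-1,1]$ is $(a-\sqrt{a^2-1})^N/(a^2-1)$. After an affine change of variable, for $\kappa'>1$,
\begin{equation}\label{eq:chebyshev}
\min_{\deg P\leq N}\ \max_{1\leq s\leq\kappa'}\Big|\frac1s-P(s)\Big|=\frac{\kappa'-1}{2\kappa'}\,q_{\kappa'}^N.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:heads}]
(i) For $z\in[1,\kappa]^H$, let $\pi_z$ be the product probability measure on the vertices $\{1,\kappa\}^H$ with mean $z$. The map $\tilde f(z)=\int f\,d\pi_z$ is a polynomial, whatever the regularity of $f$. Take $z$, $z'$ and $i$ from (\ref{eq:borsuk}).

Suppose that $\gamma\in F$ satisfies $\gamma(x)\in D_\rho(x_i)$ for all $x$. The measure $\pi_z$ is supported on $x_i=1$, and $\pi_{z'}$ on $x_i=\kappa$. By convexity, the number $\int\gamma\,d\pi_z=\int\gamma\,d\pi_{z'}$ lies in both $D_\rho(1)$ and $D_\rho(\kappa)$. By (\ref{eq:interval}) these discs meet only if $\rho\geq q_\kappa$. The $i$-th head therefore has mismatch at least $q_\kappa$, and Theorem~\ref{thm:exact} gives the bound on the error. For the time clock, $\gamma=\sqrt\kappa$ shows that every head has mismatch at most $q_\kappa$. For $f(x)=x$, take $\phi(x,u)=R(x)u$ and let $A_i$ be the projection onto the $i$-th complex coordinate. Then $S^{(1)}=h$.

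(ii) Define $u(z)\in[0,1]^H$ by $u(z)_j=(\kappa-z_j)/(\kappa-1)$, and apply (\ref{eq:borsuk}) to $\tilde f(z)=f(z,u(z))$. The two tokens $(z,u(z))$ and $(z',u(z'))$ have the same clock speeds. Over one step they act on the $i$-th coordinate of the state by
\[
h\mapsto e^{-\Delta}h+\sqrt2\,(1-e^{-\Delta})\qquad\text{and}\qquad h\mapsto e^{-\kappa\Delta}h
\]
respectively. Choose the first $K$ tokens independently, each equal to $(z,u(z))$ with probability $p$ and to $(z',u(z'))$ otherwise. Fix the next token, which determines the readout at $t=K\Delta$.

The clocks do not depend on these choices, and $dX$ on each step is an affine function of the indicator of the choice at that step. By (\ref{eq:ews}), $\hat y_t$ is a polynomial of degree at most $N$ in the indicators. Its expectation is therefore a polynomial of degree at most $N$ in $p$. On the other hand, as $K\to\infty$ the expectation of $(h_t)_i$ converges, uniformly in $p\in[0,1]$, to
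\[
\frac{\sqrt2\,p}{s}=\frac{\sqrt2}{\kappa_\Delta-1}\Big(\frac{\kappa_\Delta}s-1\Big),\qquad s=p+(1-p)\kappa_\Delta\in[1,\kappa_\Delta].
\]
By (\ref{eq:chebyshev}), this function is at uniform distance $q_{\kappa_\Delta}^N/\sqrt2$ from the polynomials of degree at most $N$. The worst-case error is at least the difference between the real parts of the two expectations, for every $p$ and $K$, and the claim follows.
\end{proof}

\subsection{The gated delta rule}\label{app:delta}

\begin{proof}[Proof of Theorem~\ref{thm:delta}]
Each $M(x)$ is symmetric with eigenvalues $1$ and $\kappa$, so $\gamma=\sqrt\kappa$ shows that
\[
q(M;1)\leq q_\kappa=e^{-2\operatorname{artanh}(1/\sqrt\kappa)}\leq e^{-2/\sqrt\kappa}.
\]
Theorem~\ref{thm:upper} gives the upper bound.

\emph{The inputs.} Let $\Omega=\sqrt{(\kappa-1)/2}\geq1$ and $\tau=2\pi/\Omega$, and fix an integer $K$. A block of type $b\in\{1,2\}$ has value zero, and its gate runs $b$ times through $0,\pi/K,\dots,(K-1)\pi/K$, holding each for time $\tau/(bK)$. Both types spend the same total time at each input, so they advance every clock by the same amount. For $\mathbf b\in\{1,2\}^{N+1}$, form an input from three parts: the gate $0$ and value $e_1=(1,0)^\top$ for one unit of time; blocks of types $b_1,\dots,b_{N+1}$; and a final interval of length $T'$ with gate $0$ and value zero. Then $\|u\|=1$. Write $\operatorname{sgn}\mathbf b=(-1)^{b_1+\dots+b_{N+1}}$.

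\emph{The layer.} Let $t$ lie in the final interval. For $s$ in block $j$, the weighted increment $e^{-(\theta_t-\theta_s)\cdot A}dX_s$ depends on $\mathbf b$ only through $b_j$. For $s$ outside the blocks it does not depend on $\mathbf b$. By (\ref{eq:ews}), $\hat y_t$ is a sum of terms that each depend on at most $N$ of the $N+1$ types, so $\sum_{\mathbf b}(\operatorname{sgn}\mathbf b)\,\hat y_t=0$. By the triangle inequality, the error of the layer is at least the $L^2$ norm over the final interval of
\begin{equation}\label{eq:parity}
2^{-(N+1)}\sum_{\mathbf b}(\operatorname{sgn}\mathbf b)\,y_t.
\end{equation}

\emph{The SSM.} Since $M(0)=\diag(1,\kappa)$, the state enters the first block at $\sqrt2(1-e^{-1})e_1$. Formula (\ref{eq:delta}) defines $M$ as a smooth $\pi$-periodic function on $\R$. As $K\to\infty$, $M(x_t)$ converges uniformly over the blocks to $M(\psi_t)$, where $\psi$ is continuous, starts at zero, and has derivative $b_j\Omega/2\in(0,\Omega]$ in block $j$. The states converge with it.

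For the limiting equation, write $h=v_1(\cos\psi,\sin\psi)^\top+v_2\,\mathsf k(\psi)$. Then
\[
\dot v_1=-v_1+\dot\psi\,v_2,\qquad\dot v_2=-\kappa v_2-\dot\psi\,v_1.
\]
While $v_1>0$, the ratio $\varsigma=v_2/v_1$ starts at zero and satisfies
\[
\dot\varsigma=-\dot\psi\,(1+\varsigma^2)-2\Omega^2\varsigma.
\]
The right-hand side is negative at $\varsigma=0$ and, because $\Omega\geq1$, non-negative at $\varsigma=-1/\Omega$. Hence $\varsigma$ stays in $[-1/\Omega,0]$ and $\dot v_1\geq-2v_1$, so $v_1$ never vanishes. At the end of the last block, $\psi=\pi\sum_jb_j$, and the first coordinate of the state satisfies
\[
(\operatorname{sgn}\mathbf b)\,e_1^\top h=v_1\geq\sqrt2\,(1-e^{-1})\,e^{-2\tau(N+1)}=:v_*
\]
for every $\mathbf b$.

At time $s$ into the final interval, the first coordinate of (\ref{eq:parity}) is therefore at least $\sqrt2\,v_*e^{-s}$ in the limit $K\to\infty$. Letting $T'\to\infty$ shows that the error is at least $v_*$. The claim follows because $\sqrt2(1-e^{-1})>\frac45$ and $2\tau=4\sqrt2\,\pi/\sqrt{\kappa-1}<18/\sqrt{\kappa-1}$.
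\end{proof}

\end{document}
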